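\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lin}{lin}

\begin{document}

\title{The List-Decoding Size of Binary Reed-Muller Codes\\ of Fixed Degree, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the list-decoding size and the accumulative weight distribution of the binary Reed-Muller code $RM(n,d)$ up to a constant factor, for every fixed degree $d\ge2$ and every fixed relative radius $\alpha<1/2$, as $n\to\infty$. The bounds of Kaufman and Lovett, and their later refinements, determine only the {\em logarithms} of these quantities up to a constant factor. We show that both quantities are $\Theta(2^{P_\alpha(n)})$, where $P_\alpha$ is an explicit polynomial read off the binary digits of $\alpha$. In particular, no ball contains more than a constant times as many codewords as the ball around zero. In the same setting we describe the form of all but an $O(2^{-n})$ fraction of the codewords of relative weight at most $\alpha$.
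\end{abstract}

\section{Introduction}

A list decoder receives a corrupted word and has to output every codeword within a prescribed distance of it. The basic combinatorial question is how long this output can be. We study the question for binary Reed-Muller codes. The code $RM(n,d)$ consists of the functions $\F_2^n\to\F_2$ given by polynomials of degree at most $d$, and its minimum relative distance is $2^{-d}$. We write $wt(f)$ for the fraction of inputs on which a function $f$ equals $1$.

\begin{dfn}[List-decoding size]
For $0\le\alpha\le1$ let
$$L(\alpha)=\max_{R:\F_2^n\to\F_2}|\{p\in RM(n,d): wt(p+R)\le\alpha\}|.$$
\end{dfn}

Fix $d$ and $\alpha$. Gopalan, Klivans and Zuckerman~\cite{GKZ} showed that $L(\alpha)$ is bounded independently of $n$ when $\alpha<2^{-d}$. Kaufman and Lovett~\cite{KL} treated the larger radii, and proved that $L(\alpha)=2^{\Theta(n^{d-k})}$ when $2^{-k-1}\le\alpha<2^{-k}$ and $1\le k\le d-1$. Together with Porat they later found the order of the dependence on $\alpha$.

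\begin{thm}[\cite{KLP}]\label{thm:klp}
For every $d$ there are $c_d,C_d>0$ such that for $1\le k\le d-1$, $0<\epsilon\le1/2$ and all large $n$,
$$(1/\epsilon)^{c_dn^{d-k}}\le L(2^{-k}(1-\epsilon))\le(1/\epsilon)^{C_dn^{d-k}}.$$
\end{thm}

Abbe, Shpilka and Wigderson~\cite{ASW} improved the exponent of the upper bound to $O\big(k^4\binom{n-k}{\le d-k}\big)$ for all $d\le n/4$. Bhowmick and Lovett~\cite{BL} obtained bounds over all fixed prime fields. In the binary case these results leave a factor $2^{\Theta(n^{d-k})}$ between the upper and the lower bound.

\subsection{Weight distribution of Reed-Muller codes}

Taking the received word to be zero gives the following quantity, which is at most $L(\alpha)$.

\begin{dfn}[Accumulative weight distribution]
Let $A(\alpha)=|\{p\in RM(n,d): wt(p)\le\alpha\}|$.
\end{dfn}

The codewords of weight below $2\cdot2^{-d}$ were classified and counted by Kasami and Tokura~\cite{KT}, and those below $2.5\cdot2^{-d}$ by Kasami, Tokura and Azumi~\cite{KTA}. For general weights, the bounds of Theorem~\ref{thm:klp} hold for $A$ as well. Sberlo and Shpilka~\cite{SS} sharpened the upper bound of~\cite{ASW} on $A$ and gave a lower bound for weights near $1/2$. Their bounds also leave open the leading constant in the exponent.

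\subsection{Our Results}

Throughout, $d\ge2$ and $0\le\alpha<1/2$ are fixed and $n$ is large. Implied constants may depend on $d$ and $\alpha$, but not on $n$ or on the received word. (For $\alpha\ge1/2$, both $A(\alpha)$ and $L(\alpha)$ are at least half the size of the code, so there is nothing to determine.) Write the binary expansion
$$2\alpha=2^{-a_1}+2^{-a_2}+\cdots,\qquad 1\le a_1<a_2<\cdots,$$
choosing the finite expansion when there is one. Put $a_0=0$ and $b_j=a_j-j+1$ for $j\ge1$. The numbers $b_j$ are non-decreasing. Since the expansion does not end in an infinite run of ones, only finitely many of them are at most $d-1$. Let $s$ be their number, and define
$$P_\alpha(n)=a_s\,n+\sum_{j=1}^s\binom{n-a_j}{\le d-b_j}.$$

\begin{thm}[First main theorem - list-decoding size and weight distribution]\label{thm:main}
For every $d\ge2$ and $0\le\alpha<1/2$ there are $c,C>0$, depending only on $d$ and $\alpha$, such that for all large $n$
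$$c\,2^{P_\alpha(n)}\le A(\alpha)\le L(\alpha)\le C\,2^{P_\alpha(n)}.$$
\end{thm}

For example, if $d=4$ and $\alpha=1/3$ then $s=3$ and $(a_1,a_2,a_3)=(1,3,5)$, so
$$\log_2L(1/3)=\binom{n-1}{\le3}+\binom{n-3}{\le2}+6n+O(1).$$
Keeping only the leading term of $P_\alpha$ gives the sharp constant in Theorem~\ref{thm:klp} for fixed $\epsilon$. Indeed, the expansion of $2^{1-k}(1-\epsilon)$ begins with $k-1$ zeros followed by exactly $\lfloor\log_2(1/\epsilon)\rfloor$ ones.

\begin{cor}
Fix $1\le k\le d-1$ and $0<\epsilon\le1/2$, and let $t=\lfloor\log_2(1/\epsilon)\rfloor$. Then
$$\log_2L(2^{-k}(1-\epsilon))=\begin{cases}t\binom{n}{d-k}+O(n^{d-k-1})&\text{if }k\le d-2,\\ (d-2+2t)\,n+O(1)&\text{if }k=d-1,\end{cases}$$
and the same holds for $A$.
\end{cor}

Our second result identifies the codewords responsible for the count. For $1\le j\le s$ let $M_j$ be the product of the variables $x_h$ with $h\le a_j$ and $h\notin\{a_1,\dots,a_{j-1}\}$. This is a monomial of degree $b_j$.

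\begin{thm}[Second main theorem - typical codewords]\label{thm:typical}
Fix $d\ge2$ and $0\le\alpha<1/2$. All but an $O(2^{-n})$ fraction of the words $p\in RM(n,d)$ with $wt(p)\le\alpha$ can be brought, by an invertible affine change of variables, to the form
\begin{equation}\label{eq:form}
\sum_{j=1}^sM_j\cdot q_j(x_{a_j+1},\dots,x_n),\qquad \deg q_j\le d-b_j.
\end{equation}
\end{thm}

We have not optimized the constants. We make no claim for larger fields, or when $d$ or $\alpha$ varies with $n$; the bounds of~\cite{ASW,SS,BL} cover such ranges.

\subsection{Techniques}

The lower bound counts words of the form~\eqref{eq:form}, which extend the examples of~\cite{KL,SS}. They form the subcodes that appear in Wei's determination of the generalized Hamming weights~\cite{Wei}. The sum in $P_\alpha$ is the dimension of such a subcode, and the term $a_sn$ accounts for its position in $\F_2^n$.

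For the upper bound we attach to each word $p$ of the list a set $S$ on which $p$ and the received word disagree at least about half of the time. Such a set has relative size at most about $2\alpha$. We grow $S$ greedily, using first supports of polynomials of degree $1$, then of degree $2$, and so on. The main technical lemma says that once no support of degree $e$ can be added, there are only $2^{O(n^{d-e-1})}$ possibilities for $p$ outside $S$. At each degree $e\le d-2$ there are two cases. If the step adds fewer independent polynomials than the digits of $\alpha$ allow, then $p$ belongs to a negligible family. Otherwise $S$ is a disjoint union of affine subspaces of prescribed dimensions, and we go on. At degree $d-1$ the lemma costs only a constant factor, and it remains to count the linear forms on which $S$ depends.

Several ingredients come from earlier work. The Kasami-Tokura theorem was applied to list decoding in~\cite{GKZ}, and generalized Hamming weights in~\cite{GGR}. Decoding along the cosets of a random subspace follows~\cite{GL,GKZ}. The short description of a codeword in our main lemma amounts to boundedly many of its higher derivatives, an idea of~\cite{KL}. To use the Kasami-Tokura theorem outside a union of subspaces we multiply by generic linear combinations of their equations, as in Razborov's approximation of the OR function~\cite{Raz}.

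\subsection{Organization}

Section~\ref{sec:weight} proves the lower bound of Theorem~\ref{thm:main} and the facts on low-weight words that we need. Section~\ref{sec:list} proves the upper bound. Section~\ref{sec:typical} proves Theorem~\ref{thm:typical}.

\section{Weight distribution of Reed-Muller codes}\label{sec:weight}

A {\em flat} is a non-empty affine subspace. For $S\subseteq\F_2^n$ let $\mu(S)=|S|/2^n$, and let $RM_d(S)$ be the space of words of $RM(n,d)$ supported in $S$. A {\em period} of $S$ is a vector $\sigma$ with $S+\sigma=S$. We write $\lin(S_1,\dots,S_k)$ for the codimension of the space of common periods of $S_1,\dots,S_k$. This is the least number of linear forms which determine membership in all these sets. The Fourier coefficients of a real function $h$ are $\hat h(\xi)=\E_x[h(x)(-1)^{\xi(x)}]$, where $\xi$ ranges over the linear forms. We use the following standard facts.

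\begin{enumerate}[(F1)]
\item A non-zero polynomial of degree at most $D$ has weight at least $2^{-D}$. If it is supported in a flat of codimension $a$, its restriction to that flat has degree at most $D-a$.
\item If $\lin(S)\le\kappa$, then $1_S$ has degree at most $\kappa$, $\mu(S)$ is a multiple of $2^{-\kappa}$, and $\sum_\xi|\widehat{1_S}(\xi)|\le2^\kappa$. For fixed $\kappa$ there are $O(2^{\kappa n})$ pairs $(S,T)$ with $\lin(S,T)\le\kappa$.
\item For two disjoint flats, some affine function is $0$ on the first and $1$ on the second.
\end{enumerate}

\begin{lemma}[Lower bound on the accumulative weight]\label{lem:lower}
$A(\alpha)=\Omega(2^{P_\alpha(n)})$.
\end{lemma}

\begin{proof}
If $s=0$ then $P_\alpha=0$, so assume $s\ge1$ and put $a=a_s$. The flats
\begin{equation}\label{eq:flats}
\Lambda_j=\{x: M_j(x)=1,\ x_{a_1}=\dots=x_{a_{j-1}}=0\},\qquad 1\le j\le s,
\end{equation}
are disjoint, and $\Lambda_j$ has codimension $a_j$. Let $\Lambda$ be their union. For $h<j$ the monomial $M_h/x_{a_h}$ divides $M_j$. Hence if $j$ is the least index with $M_j(x)=1$, then $x\in\Lambda_j$. So every word~\eqref{eq:form} is supported in $\Lambda$. On $\Lambda_j$ it equals $q_j+\sum_{h>j}M_hq_h$, and therefore it determines $q_s,\dots,q_1$ in turn. Thus the words~\eqref{eq:form} form a space of dimension $P_\alpha(n)-an$.

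Changing the constant term of $q_j$ complements the word on $\Lambda_j$ and does not affect it on $\Lambda_h$ for $h>j$. Whatever the other coefficients are, we can therefore choose the constant terms of $q_s,\dots,q_1$, in this order, so that the word is $1$ on at most half of each $\Lambda_j$. So at least a $2^{-s}$ fraction of the space has weight at most $\mu(\Lambda)/2\le\alpha$.

The set $\Lambda$ is a union of cosets of $K=\{x_1=\dots=x_a=0\}$. Since $d-b_j\ge1$, the restriction of our space to any of these cosets contains all linear functions of $x_{a+1},\dots,x_n$. Hence at most a $2^{2a-n}$ fraction of the space vanishes on one of them. Call a word of the space {\em good for $K$} if it has weight at most $\alpha$ and vanishes on none of these cosets. For large $n$ there are at least $2^{P_\alpha(n)-an-s-1}$ good words.

Repeat the construction, in suitable linear coordinates, for each of the at least $2^{a(n-a)}$ subspaces $K$ of codimension $a$. It remains to show that a word $p$ is good for only $O(1)$ of them. View $p$ as a real $0/1$ function. Its average over the cosets of $K$ is $\sum_{\xi\in K^\perp}\hat p(\xi)(-1)^{\xi(x)}$. If $p$ is good for $K$, this average is at least $2^{-d}$ on $\Lambda$ by (F1), and is $0$ elsewhere. Dropping the terms with $|\hat p(\xi)|<\theta=2^{-d-a-1}$ changes it by less than $2^{-d-1}$ at every point. So the remaining forms $\xi$ determine membership in $\Lambda$. Now $\lin(\Lambda)=a$, because $\mu(\Lambda)$ is an odd multiple of $2^{-a}$. Hence the remaining forms span $K^\perp$. By Parseval's identity at most $\theta^{-2}$ forms have $|\hat p(\xi)|\ge\theta$, which leaves at most $\theta^{-2a}$ possibilities for $K$.
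\end{proof}

The next lemma shows that no disjoint union of flats of the same codimensions supports a larger subcode. In particular, $RM_d(\Lambda)$ consists exactly of the words~\eqref{eq:form}. The lemma also follows from~\cite{Wei}.

\begin{lemma}\label{lem:dim}
If $T$ is a disjoint union of flats $U_1,\dots,U_i$ of codimensions $a_1,\dots,a_i$, where $i\le s$, then
$\dim RM_d(T)\le\sum_{j\le i}\binom{n-a_j}{\le d-b_j}$.
\end{lemma}

\begin{proof}
For $j<i$ choose an affine function $\lambda_j$ which is $0$ on $U_j$ and $1$ on $U_i$. If $p\in RM_d(T)$, then $p\lambda_1\cdots\lambda_{i-1}$ is supported in $U_i$ and equals $p$ there. By (F1), $p|_{U_i}$ has degree at most $d+i-1-a_i=d-b_i$. The kernel of $p\mapsto p|_{U_i}$ is $RM_d(U_1\cup\dots\cup U_{i-1})$, and we finish by induction.
\end{proof}

\subsection{Low-weight words outside a union of flats}

The only non-elementary result that we use is the following.

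\begin{thm}[Kasami and Tokura~\cite{KT}]\label{thm:kt}
Let $D\ge2$, and let $g$ have degree at most $D$ and $0<wt(g)<2^{1-D}$. Then $wt(g)=2^{1-D}(1-2^{-r})$ for an integer $r\ge1$, and after an invertible affine change of variables $g$ is
$$x_1\cdots x_{D-2}(y_1z_1+\dots+y_rz_r)\qquad\text{or}\qquad x_1\cdots x_{D-r}(y_1\cdots y_r+z_1\cdots z_r).$$
Here all the variables are distinct, and in the second case $3\le r\le D$.
\end{thm}

Consequently $\lin(\supp g)\le D-2+2r$, with equality only in the first case, and $\supp g$ is a flat when $r=1$. For $D=1$ the weight formula and the bound on $\lin$ hold with $r=1$, and $\supp g$ is a hyperplane.

We show that removing $i$ flats from the domain acts like raising the degree by $i$.

\begin{lemma}\label{lem:punct}
Let $T$ be the union of flats $U_1,\dots,U_i$, where $i\ge0$. Let $g\in RM(n,D)$, and assume that $X=\supp(g)\setminus T$ is non-empty. Then $\mu(X)\ge2^{-D-i}$. If $D\ge1$ and $\mu(X)<2^{1-D-i}$, then for some integer $r\ge1$:
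\begin{enumerate}[(a)]
\item $\mu(X)=2^{1-D-i}(1-2^{-r})$, and $X$ is a flat if $r=1$.
\item $\lin(X,U_1,\dots,U_i)\le D+i-2+2r$.
\item If equality holds in (b), as it does when $r=1$, then for each $j$ the set $X$ lies in a single translate of $U_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U_j=\{x:\phi_j(x)=0\}$ for an affine map $\phi_j:\F_2^n\to\F_2^{c_j}$. With new variables $y_j\in\F_2^{c_j}$ define
$$G(x,y)=g(x)\prod_{j=1}^i\langle\phi_j(x),y_j\rangle,$$
a polynomial of degree at most $D+2i$. For $x\notin X$ the function $G(x,\cdot)$ is zero. For $x\in X$ its support is the product of the $i$ hyperplanes $\{y_j:\langle\phi_j(x),y_j\rangle=1\}$. Thus $wt(G)=2^{-i}\mu(X)$, and (F1) gives the first assertion.

If $\mu(X)<2^{1-D-i}$, apply Theorem~\ref{thm:kt} to $G$. Since $X$ is a projection of $\supp G$, we get (a). We also get $\lin(\supp G)\le D+2i-2+2r$.

Let $(\sigma,\tau)$ be a period of $\supp G$. Then $X+\sigma=X$. For $x\in X$, comparing the products of hyperplanes above $x$ and above $x+\sigma$ gives
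$$\phi_j(x+\sigma)=\phi_j(x)\quad\text{and}\quad\langle\phi_j(x),\tau_j\rangle=0\qquad\text{for all }j.$$
By the first equations, $\sigma$ is also a period of each $U_j$. The second equations, taken over all $x\in X$, confine $\tau$ to a fixed subspace. As no $\phi_j$ has a zero in $X$, this subspace has codimension $i'\ge i$, and $i'=i$ only if every $\phi_j$ is constant on $X$. Hence $\lin(X,U_1,\dots,U_i)+i'\le D+2i-2+2r$, which gives (b) and (c). When $r=1$ equality holds because $\lin(X)=D+i$.
\end{proof}

\subsection{Subcodes of small support}

\begin{dfn}
A set $S$ is an {\em $e$-extension} of $T$ if it is the union of $T$ and the supports of some (possibly no) words of $RM(n,e)$. The {\em rank} of the extension is the dimension of the space $\mathcal W$ of restrictions of $RM_e(S)$ to the complement of $T$.
\end{dfn}

The supports of the elements of $\mathcal W$ have union $S\setminus T$. In particular the rank is $0$ only if $S=T$.

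\begin{lemma}\label{lem:ext}
Let $1\le e\le d-1$, let $t\ge0$ be an integer, and let $T$ be the union of flats $U_1,\dots,U_i$. Let $S$ be an $e$-extension of $T$ of rank $v$ with
$$\mu(S\setminus T)<2^{1-e-i}(1-2^{-t-1}).$$
\begin{enumerate}[(a)]
\item $v\le t$.
\item If $v\ge1$ then $\lin(S,T)\le e+i-1+2t-v$.
\item If $v=t$ then $S=U_1\cup\dots\cup U_{i+t}$, where for $i<j\le i+t$ the set $U_j$ is a flat of codimension $e+j-1$ of the form $\supp(g_j)\setminus(U_1\cup\dots\cup U_{j-1})$ with $g_j\in RM(n,e)$.
\item $\dim RM_d(S)\le\dim RM_d(T)+v\binom{n}{d-e}+2^{\lin(S,T)}\binom{n}{\le d-e-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each point of $S\setminus T$ exactly half of the elements of $\mathcal W$ are non-zero. So
\begin{equation}\label{eq:avg}
\sum_{g\in\mathcal W}\mu(\supp g)=2^{v-1}\mu(S\setminus T).
\end{equation}
By Lemma~\ref{lem:punct} each of the $2^v-1$ non-zero terms is at least $2^{-e-i}$. Hence $\mu(S\setminus T)\ge2^{1-e-i}(1-2^{-v})$, and $v\le t$.

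(b) Let $f_1,\dots,f_v\in RM_e(S)$ restrict to a basis of $\mathcal W$. Apply Lemma~\ref{lem:punct} in $\F_2^n\times\F_2^v$, with $D=e+1$, to the polynomial $\sum_hw_hf_h(x)$ and the flats $U_j\times\F_2^v$. The set $X$ has measure $\mu(S\setminus T)/2$, so $r\le t$. Thus the common periods $(\sigma,\tau)$ of $X$ and these flats form a space of codimension at most $e+i-1+2t$. For such a period we have $T+\sigma=T$ and
$$\sum_h(w_h+\tau_h)f_h(x+\sigma)=\sum_hw_hf_h(x)\qquad\text{for all }x\notin T\text{ and all }w.$$
Comparing the coefficients of $w_h$ gives $f_h(x+\sigma)=f_h(x)$ outside $T$, so $S+\sigma=S$. Then $\sum_h\tau_hf_h$ vanishes outside $T$, so $\tau=0$. The condition $\tau=0$ accounts for $v$ of the codimension, and (b) follows.

(c) We use induction on $t$, the case $t=0$ being trivial. For $v=t\ge1$, by~\eqref{eq:avg} some non-zero $g\in\mathcal W$ has
$$\mu(\supp g)<2^{-e-i}\,\frac{2^t-1/2}{2^t-1}\le\frac32\cdot2^{-e-i}.$$
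By Lemma~\ref{lem:punct}(a), its support is a flat $U_{i+1}$ of codimension $e+i$. This support has the least possible size, so $g$ is the only non-zero element of $\mathcal W$ supported in $U_{i+1}$. Therefore $S$ is an $e$-extension of rank $t-1$ of $T'=T\cup U_{i+1}$. Also $\mu(S\setminus T')<2^{-e-i}(1-2^{-t})$, which is the hypothesis with $i+1$ and $t-1$ in place of $i$ and $t$.

(d) Choose coordinates $(u,z)$ so that $S$ and $T$ depend only on $u\in\F_2^{\kappa}$, where $\kappa=\lin(S,T)$. Expand $p\in RM_d(S)$ as $\sum_Ic_I(u)\prod_{h\in I}z_h$. Each $c_I$ is supported in $S$ and has degree at most $d-|I|$. If $|I|>d-e$, then $c_I$ vanishes outside $T$ by Lemma~\ref{lem:punct}, since $\mu(S\setminus T)<2^{-(e-1)-i}$. If $|I|=d-e$, the restriction of $c_I$ to the complement of $T$ lies in $\mathcal W$. Every other $c_I$ lies in a space of dimension $2^\kappa$. These data determine $p$ outside $T$, that is, modulo $RM_d(T)$.
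\end{proof}

\section{List-decoding size of Reed-Muller codes}\label{sec:list}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:lower} and the next theorem.

\begin{thm}[Upper bound on the list-decoding size]\label{thm:upper}
$L(\alpha)=O(2^{P_\alpha(n)})$.
\end{thm}

The proof rests on the following lemma. It says that few codewords have errors which occupy noticeably less than half of every support of degree $e$.

\begin{lemma}[Main technical lemma]\label{lem:tech}
Let $1\le e\le d-1$, $\kappa\ge0$ and $\epsilon>0$. There is $C=C(d,\kappa,\epsilon)$ such that the following holds for all $n\ge C$. Let $\gamma\ge0$, and let $S\subseteq\F_2^n$ have $\lin(S)\le\kappa$. Let $\mathcal X$ be the family of non-empty sets $\supp(g)\setminus S$ with $g\in RM(n,e)$. Assume that every $X\in\mathcal X$ with $\mu(X)\le2\gamma+2\epsilon$ has $\lin(X)\le\kappa$.

Given $R:\F_2^n\to\F_2$, let $\mathcal F$ be the set of $p\in RM(n,d)$ for which $E_p=\supp(p+R)\setminus S$ satisfies
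$$\mu(E_p)\le\gamma\qquad\text{and}\qquad\mu(E_p\cap X)<(\tfrac12-\epsilon)\mu(X)\quad\text{for all }X\in\mathcal X.$$
Then $|\mathcal F|\le2^{Cn^{d-e-1}}|RM_d(S)|$.
\end{lemma}

We first deduce the theorem, and prove the lemma in Subsection~\ref{sub:tech}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $1\le e\le d-1$ let $t_e$ be the number of $j$ with $b_j=e$. For $0\le e\le d-1$ put
$$i_e=t_1+\dots+t_e,\qquad\beta_e=\sum_{j=1}^{i_e}2^{-a_j},\qquad Q_e(n)=\sum_{j=1}^{i_e}\binom{n-a_j}{\le d-b_j}.$$
Thus $i_{d-1}=s$ and $P_\alpha(n)=a_sn+Q_{d-1}(n)$. The expansion of $2\alpha-\beta_{e-1}$ has $t_e$ ones, in positions $e+i_{e-1},\dots,e+i_e-1$, and its other ones come after position $e+i_e$. These other ones contribute strictly less than $2^{-e-i_e}$. So we can fix $\epsilon=\epsilon(d,\alpha)>0$ with
\begin{equation}\label{eq:eps}
2\alpha+4\epsilon-\beta_{e-1}<2^{1-e-i_{e-1}}(1-2^{-t_e-1})\qquad\text{for }1\le e\le d-1.
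\end{equation}

\paragraph{The greedy process.}
Fix a received word $R$ and a codeword $p$ whose error set $E=\supp(p+R)$ has $\mu(E)\le\alpha$. Call a set $S$ {\em heavy} if $\mu(E\cap S)\ge(\frac12-\epsilon)\mu(S)$. A heavy set satisfies
\begin{equation}\label{eq:heavy}
\mu(S)+2\mu(E\setminus S)\le2\alpha+2\epsilon.
\end{equation}

We run stages $e=1,\dots,d-1$. Stage $e$ starts with a heavy set $T$ which is a disjoint union of flats of codimensions $a_1,\dots,a_{i_{e-1}}$ and has $\lin(T)\le a_{i_{e-1}}$. In particular $\mu(T)=\beta_{e-1}$. Stage $1$ starts with $T=\emptyset$.

By~\eqref{eq:eps}, Lemma~\ref{lem:ext} applies, with $i=i_{e-1}$ and $t=t_e$, to every $e$-extension $S$ of $T$ with $\mu(S)\le2\alpha+4\epsilon$. Any such extension has rank $v\le t_e$ and satisfies
\begin{equation}\label{eq:lin}
\lin(S,T)\le a_{i_e}+t_e-v.
\end{equation}
For $v\ge1$ this is Lemma~\ref{lem:ext}(b), as then $a_{i_e}=e+i_{e-1}+t_e-1$. For $v=0$ it holds because $S=T$.

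Now let $S$ be an inclusion-maximal heavy $e$-extension of $T$, and let $v$ be its rank. Such an $S$ exists because $T$ is heavy, and $\mu(S)\le2\alpha+2\epsilon$ by~\eqref{eq:heavy}. If $v<t_e$ or $e=d-1$, we stop and give $p$ the {\em label} $(e,T,S)$. Otherwise, Lemma~\ref{lem:ext}(c) and~\eqref{eq:lin} show that $S$ is a valid starting set for stage $e+1$, and we continue with it.

\paragraph{Words with a given label.}
Fix a label $(e,T,S)$ that occurs. It determines $v$. We apply Lemma~\ref{lem:tech} with $\gamma=\alpha+\epsilon-\mu(S)/2$ and $\kappa=2(a_s+s)$. By~\eqref{eq:lin}, $\lin(S)\le a_s+s$. If $X\in\mathcal X$ has $\mu(X)\le2\gamma+2\epsilon$, then $S\cup X$ is an $e$-extension of $T$ of measure at most $2\alpha+4\epsilon$. So $\lin(S\cup X)\le a_s+s$ as well, and $\lin(X)\le\kappa$.

Every $p$ with this label lies in $\mathcal F$. Indeed, $\mu(E\setminus S)\le\gamma$ by~\eqref{eq:heavy}, and if some $X\in\mathcal X$ were heavy then $S\cup X$ would contradict the maximality of $S$. By Lemmas~\ref{lem:tech}, \ref{lem:ext}(d) and~\ref{lem:dim}, the base-$2$ logarithm of the number of words with this label is at most
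$$Q_{e-1}(n)+v\binom{n}{d-e}+O(n^{d-e-1})=Q_e(n)-(t_e-v)\binom{n}{d-e}+O(n^{d-e-1}).$$

\paragraph{Summing over the labels.}
By~\eqref{eq:lin} and (F2), there are $O(2^{(a_{i_e}+t_e-v)n})$ labels with given $e$ and $v$. The logarithm of the number of words with given $e$ and $v$ is therefore at most
\begin{equation}\label{eq:total}
Q_e(n)+a_{i_e}n-(t_e-v)\left[\binom{n}{d-e}-n\right]+O(n^{d-e-1}).
\end{equation}
If $e\le d-2$, then $v<t_e$ and $d-e\ge2$, so~\eqref{eq:total} is at most $P_\alpha(n)-\Omega(n^2)$. If $e=d-1$, the bracket vanishes and~\eqref{eq:total} equals $P_\alpha(n)+O(1)$. There are $O(1)$ pairs $(e,v)$, and the theorem follows.
\end{proof}

\subsection{Proof of the main technical lemma: Lemma~\ref{lem:tech}}\label{sub:tech}

We restrict to flats of constant dimension. For a flat $H$ let $\mu_H$ be the uniform measure on $H$. For $Y\subseteq H$ let $\lin_H(Y)$ be the quantity $\lin$ computed inside $H$.

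\begin{dfn}
Fix $S$, $\kappa$ and $\eta>0$. A flat $H$ is {\em faithful} to $E\subseteq\F_2^n$ if there is an affine map $\pi:\F_2^n\to H$ which is the identity on $H$, satisfies $\pi^{-1}(S\cap H)=S$, and has
$$|\mu_H(E\cap Y)-\mu(E\cap\pi^{-1}(Y))|\le\eta\qquad\text{for all }Y\subseteq H\text{ with }\lin_H(Y)\le\kappa.$$
\end{dfn}

\begin{lemma}[Sampling]\label{lem:sample}
For all $\kappa\ge0$ and $\eta,\delta>0$ there is $m$ with the following property. If $n\ge m$, $E,S\subseteq\F_2^n$ and $\lin(S)\le\kappa$, then a uniformly random flat of dimension $m$ is faithful to $E$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tech}]
Let $\mathcal F_0\subseteq\mathcal F$ contain one word from each coset of $RM_d(S)$ that meets $\mathcal F$. We need to show that $|\mathcal F_0|\le2^{Cn^{d-e-1}}$.

Take $m$ from Lemma~\ref{lem:sample} with $\eta=2^{-\kappa}\epsilon$ and $\delta=2^{-d-\kappa-3}$. Let $V$ be a random subspace of dimension $m$. For each $p$, Markov's inequality shows that with probability at least $1/2$, all but at most a $2\delta$ fraction of the cosets of $V$ are faithful to $E_p$. Fix a $V$ for which this holds for all $p$ in a set $\mathcal F_1\subseteq\mathcal F_0$ with $|\mathcal F_1|\ge|\mathcal F_0|/2$.

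Choose coordinates $(u,z)\in\F_2^m\times\F_2^{n-m}$ with $V=\{z=0\}$. The {\em fingerprint} of $p$ is the list of its coefficients on the monomials of degree greater than $e$ in $u$. It consists of at most $2^m\binom{n}{\le d-e-1}$ bits. So it suffices to prove that two words $p,p'\in\mathcal F_1$ with the same fingerprint are equal.

Let $H$ be a coset of $V$ which is faithful to both $E_p$ and $E_{p'}$. The polynomial $g=(p+p')|_H$ has degree at most $e$. We claim that the set
$$Y=\supp(g)\setminus S=(E_p\,\triangle\,E_{p'})\cap H$$
is empty. Suppose not. Faithfulness, applied to the subset $H$ itself, gives $\mu_H(Y)\le2\gamma+2\eta\le2\gamma+2\epsilon$. One of the two error sets, say $E_p$, contains at least half of $Y$. Let $\pi$ be the map which witnesses that $H$ is faithful to $E_p$. Then
$$X=\pi^{-1}(Y)=\supp(g\circ\pi)\setminus S$$
belongs to $\mathcal X$, and $\mu(X)=\mu_H(Y)$. By assumption $\lin(X)\le\kappa$. Hence $\mu(X)\ge2^{-\kappa}$, and $Y=X\cap H$ has $\lin_H(Y)\le\kappa$. Faithfulness now gives
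$$\mu(E_p\cap X)\ge\tfrac12\mu(X)-\eta\ge(\tfrac12-\epsilon)\mu(X),$$
contradicting $p\in\mathcal F$. This proves the claim.

Thus $(p+p')(1+1_S)$ vanishes on all but a $4\delta$ fraction of the cosets of $V$. Its degree is at most $d+\kappa$ and $4\delta<2^{-d-\kappa}$, so it is zero by (F1). Hence $p+p'\in RM_d(S)$, and $p=p'$ by the choice of $\mathcal F_0$.
\end{proof}

\subsection{Proof of the sampling lemma: Lemma~\ref{lem:sample}}

\begin{proof}
We use the usual splitting of $1_E$ into a structured part and a Fourier-uniform part. Choose $\theta>0$ small, and then $m$ large, so that
$$2^{\kappa+\theta^{-2}-m}\le\delta/2\qquad\text{and}\qquad2^\kappa(\theta+\theta')\le\eta,\qquad\text{where }\theta'=\left(\frac{2(\theta^2+6\cdot2^{-m})}{\delta}\right)^{1/4}.$$
Let $\Sigma$ be the span of at most $\kappa$ linear forms which determine $S$ and of all forms $\xi$ with $|\widehat{1_E}(\xi)|>\theta$. By Parseval's identity $\dim\Sigma\le\kappa+\theta^{-2}$. Write $1_E=h_1+h_2$, where $h_1$ is the average of $1_E$ over the cosets of $\Sigma^\perp$. Then $|h_2|\le1$, and all Fourier coefficients of $h_2$ are at most $\theta$ in absolute value. Hence
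$$\E_{x,y,z}[h_2(x)h_2(y)h_2(z)h_2(x+y+z)]=\sum_\xi\hat h_2(\xi)^4\le\theta^2.$$

Let $H$ be a random flat of dimension $m$, and pick $x,y,z\in H$ independently and uniformly. Conditioned on being distinct, they form a uniform triple of distinct points of $\F_2^n$. So their distribution is within total variation distance $3\cdot2^{-m}$ of the uniform one. It follows that the sum of the fourth powers of the Fourier coefficients of $h_2|_H$ has expectation at most $\theta^2+6\cdot2^{-m}$. By Markov's inequality, with probability at least $1-\delta/2$ all these coefficients are at most $\theta'$ in absolute value. A non-zero linear form is constant on $H$ with probability at most $2^{-m}$. So with probability at least $1-\delta/2$, no non-zero form in $\Sigma$ is constant on $H$.

Suppose that both events occur. By the second, the direction space of $H$ and $\Sigma^\perp$ together span $\F_2^n$. So the direction space has a complement $Z\subseteq\Sigma^\perp$. Let $\pi$ be the projection onto $H$ along $Z$. Both $S$ and $h_1$ are invariant under translation by $Z$. Hence $\pi^{-1}(S\cap H)=S$, and $\E_H[h_11_Y]=\E[h_11_{\pi^{-1}(Y)}]$ for every $Y\subseteq H$. If $\lin_H(Y)\le\kappa$, then also $\lin(\pi^{-1}(Y))\le\kappa$, and (F2) gives
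$$|\E_H[h_21_Y]|\le2^\kappa\theta',\qquad|\E[h_21_{\pi^{-1}(Y)}]|\le2^\kappa\theta.$$
The two bounds add up to at most $\eta$, so $H$ is faithful to $E$.
\end{proof}

\section{Typical low-weight codewords}\label{sec:typical}

We now prove Theorem~\ref{thm:typical} by examining the cases of equality in the argument above.

\begin{dfn}
Flats $U_1,\dots,U_i$ of codimensions $a_1,\dots,a_i$ form a {\em chain} if there are translates $U_j'\ne U_j$ of $U_j$ such that $U_j\cup U_j'\subseteq U_{j-1}'$ for $1\le j\le i$, where $U_0'=\F_2^n$.
\end{dfn}

Since the $a_j$ increase strictly, any chain of length less than $s$ extends to one of length $s$. A chain of length $s$ becomes~\eqref{eq:flats} in suitable affine coordinates. To see this, for $j=1,\dots,s$ choose the coordinates $x_h$ with $a_{j-1}<h<a_j$ so that the equations $x_h=1$ define the flat $U_j\cup U_j'$ inside $U_{j-1}'$. Then choose $x_{a_j}$ to be $1$ on $U_j$ and $0$ on $U_j'$. As $RM_d(\Lambda)$ consists of the words~\eqref{eq:form}, it suffices to show that almost all words of weight at most $\alpha$ are supported in the union of a chain of length at most $s$.

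\begin{claim}\label{claim:chain}
In Lemma~\ref{lem:punct}, suppose that $U_1,\dots,U_i$ form a chain, that $D\ge1$ and $\mu(X)<2^{1-D-i}$, and that equality holds in (b). Then $U_i'$ can be chosen to contain $X$.
\end{claim}

\begin{proof}
This is trivial for $i=0$. For $i\ge1$, by Lemma~\ref{lem:punct}(c) the set $X$ lies in a translate of $U_i$ other than $U_i$. This translate is contained in $U_{i-1}'$ as soon as it meets it. So we only need to show that $X\subseteq U_{i-1}'$, which is clear for $i=1$. For $i\ge2$, the set $T\cup U_{i-1}'$ is the union of the $i-1$ flats $U_1,\dots,U_{i-2}$ and $U_{i-1}\cup U_{i-1}'$. The part of $\supp(g)$ outside it has measure less than $2^{-D-(i-1)}$, so it is empty by Lemma~\ref{lem:punct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
By Lemma~\ref{lem:lower} we may discard $O(2^{P_\alpha(n)-n})$ words. Run the greedy process of Section~\ref{sec:list} with $R=0$. By~\eqref{eq:total} we may discard the words which stop before stage $d-1$. Let $p$ be any other word of weight at most $\alpha$, and let $T=U_1\cup\dots\cup U_i$ be its starting set at stage $d-1$. Here $i=i_{d-2}$, and we put $t=t_{d-1}=s-i$. Each $U_j$ was produced by Lemma~\ref{lem:ext}(c), as a set $X$ of Lemma~\ref{lem:punct} with $r=1$ relative to the earlier flats. By Claim~\ref{claim:chain} and induction, $U_1,\dots,U_i$ form a chain.

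Let $X=\supp(p)\setminus T$. If $X$ is empty we are done. Otherwise, \eqref{eq:heavy} for the heavy set $T$ and~\eqref{eq:eps} give $\mu(X)<2^{1-d-i}(1-2^{-t-1})$. So Lemma~\ref{lem:punct} applies with $D=d$ and some $1\le r\le t$, and
$$\lin(X,T)\le\lin(X,U_1,\dots,U_i)\le d+i-2+2r\le d+i-2+2t=a_s+t.$$
The pair $(X,T)$ determines $p$ modulo $RM_d(T)$. By (F2) and Lemma~\ref{lem:dim}, the number of words with $\lin(X,T)<a_s+t$ is
$$O\big(2^{(a_s+t-1)n+Q_{d-2}(n)}\big)=O(2^{P_\alpha(n)-n}),$$
and we discard them too.

For the remaining words $r=t$, and equality holds in Lemma~\ref{lem:punct}(b). By Claim~\ref{claim:chain} we may assume that $X\subseteq U_i'$. Moreover $X$ lies in a single translate of each $U_j$. So every period of $X$ is a period of each $U_j$, and $\lin(X)=d+i-2+2t$. By (F3) there are affine functions $\lambda_j$ equal to $0$ on $U_j$ and to $1$ on $X$. Then $1_X=p\lambda_1\cdots\lambda_i$ has degree at most $d+i$. The value of $\lin(X)$ places $1_X$ in the first case of Theorem~\ref{thm:kt}. That is,
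$$X=\{x\in W: y_1z_1+\dots+y_tz_t=1\},$$
where $W$ is a flat of codimension $d+i-2$, and the $y_j,z_j$ are part of a system of affine coordinates on $W$.

We can take $W\subseteq U_i'$. If $t=1$, then $X$ is a flat of codimension $d+i$. Since $a_i\le d+i-2$, there is a flat of codimension $d+i-2$ between $X$ and $U_i'$, and it can serve as $W$. If $t\ge2$, then $W$ is the affine hull of $X$. Indeed, if $X$ lay in a hyperplane of $W$ it would be a flat by (F1), whereas $\mu(X)$ is not a power of $2$.

Finally, for $1\le j\le t$ let
$$U_{i+j}=\{x\in W:y_1=\dots=y_{j-1}=0,\ y_j=1\},\qquad U_{i+j}'=\{x\in W:y_1=\dots=y_j=0\}.$$
The flat $U_{i+j}$ has codimension $d+i-2+j=a_{i+j}$, and $U_{i+1},\dots,U_{i+t}$ cover $X$. So $U_1,\dots,U_s$ is a chain whose union contains the support of $p$.
\end{proof}

\end{document}
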